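# CONSTRAINT NONDEGENERACY AND GENERALIZED HESSIANS IN LOG-DETERMINANT OPTIMIZATION WITH GENERAL CONVEX REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For covariance selection with disjoint group Lasso regularization, Yang, Sun and Toh proved that the generalized Hessians of the dual proximal subproblem are all definite at the solution if and only if the primal problem is constraint nondegenerate. We determine all closed proper convex regularizers for which this equivalence holds. The criterion is a bound on second differences of the regularizer, and it is strictly weaker than the $C^2$-cone reducibility used in later work. The equivalence fails for some common regularizers, including the latent group Lasso. For a broad class containing that norm, we prove that definiteness is equivalent to nondegeneracy throughout a neighborhood, and also to local injectivity of the dual gradient. No smoothness, constant rank, strict complementarity or quadratic growth assumption is needed. As applications, we settle the disjoint group $\ell_p$ model for every $p\in[1,\infty]$, prove the original equivalence for submodular norms with $2\le p<\infty$, and show that checking definiteness is coNP-hard for the latent group Lasso.

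**Key words.** Covariance selection, log-determinant optimization, constraint nondegeneracy, generalized Jacobian, latent group Lasso

**AMS subject classifications.** 49J52, 65K05, 90C25, 90C31

## 1. Introduction

In a Gaussian graphical model, missing edges correspond to zeros of the inverse covariance matrix. A standard estimator of this matrix minimizes the negative log-likelihood plus a convex penalty that favors the expected pattern of zeros. Yang, Sun and Toh [19] compute such estimators by a proximal point algorithm whose dual subproblems are solved by a semismooth Newton method. Their main theorem [19, Theorem 4.1] says that the Newton matrices at the solution are all positive definite exactly when the primal problem is constraint nondegenerate. It is proved for sums of $\ell_2$-norms over disjoint groups, and the $\ell_1$ and $\ell_\infty$ cases are indicated.

We ask for which penalties this theorem is true, and what replaces it when it is false.

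### 1.1. Some existing results

Analogous equivalences are known for semidefinite programming [21] and for the sparse group square-root Lasso [18]. Without linear constraints, Zhang, Zhang, Sun and Toh [20] proved Lipschitz stability for every positively homogeneous convex penalty.

The most general extensions that we know assume $C^2$-cone reducibility [2, Definition 3.135]. Under this and further assumptions, Tang and Wang [17] characterize nonsingularity of the generalized Jacobian of a composite KKT system. Cui, Hoheisel, Nghia and Sun [4] use reducibility to characterize Lipschitz stability by nondegeneracy, and to show that local single-valuedness implies Lipschitz continuity. Smulansky, Hoheisel and Nghia [16, Theorem 4.6] compute the kernel of the generalized Hessian under the same assumption. In our setting, these results extend the theorem of [19] to all $C^2$-cone reducible penalties.

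Without reducibility, Nghia [11] gives geometric stability criteria under a uniform quadratic growth condition and an approximation condition on subgradients. These cover piecewise linear-quadratic functions, which are also treated in [16]. For degenerate $C^2$ constraints, second-order criteria are given in [5]. For arbitrary convex functions, Gfrerer and Outrata [6, Theorem 3.1] give several equivalent forms of the second-order qualification condition of [10]. That condition describes definiteness through generalized derivatives, but does not tell us when definiteness reduces to nondegeneracy.

### 1.2. Covariance selection with convex regularization

Let $\varphi:\mathbb R^s\to(-\infty,+\infty]$ be closed, proper and convex. We study
$$
\min_{X\succ0,\;y}\ \{\langle S,X\rangle-\log\det X+\varphi(y):\ \mathcal AX=b,\ \mathcal PX=y\},\tag{1.1}
$$
where $\mathcal A:S^n\to\mathbb R^m$ and $\mathcal P:S^n\to\mathbb R^s$ are linear and $\mathcal A$ is surjective. A KKT point $(\bar X,\bar y,\bar\lambda,\bar\eta)$ consists of a feasible pair and multipliers with
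$$
S-\bar X^{-1}=\mathcal A^*\bar\lambda+\mathcal P^*\bar\eta,\qquad \bar v:=-\bar\eta\in\partial\varphi(\bar y).
$$
For $\beta>0$, let $\pi_\varphi^\beta$ and $\phi_\beta^+$ be the proximal mappings of $\beta\varphi$ and $-\beta\log\det$. As in [19], the negative gradient of the dual subproblem at $(\bar X,\bar y)$ is
$$
F(\lambda,\eta)=\begin{bmatrix}\mathcal A\phi_\beta^+(W)-b\\ \mathcal P\phi_\beta^+(W)-\pi_\varphi^\beta(\bar y-\beta\eta)\end{bmatrix},\qquad W=\bar X+\beta(\mathcal A^*\lambda+\mathcal P^*\eta-S).
$$
The first property of interest is
$$
\text{every element of }\partial F(\bar\lambda,\bar\eta)\text{ is positive definite.}\tag{PD}
$$
The second is constraint nondegeneracy at a point $y$:
$$
\begin{pmatrix}\mathcal A\\ \mathcal P\end{pmatrix}S^n+\begin{pmatrix}0\\ U(y)\end{pmatrix}=\begin{pmatrix}\mathbb R^m\\ \mathbb R^s\end{pmatrix},\tag{ND}
$$
where $U(y):=\{u:(u,\alpha)\in\operatorname{lin}\mathcal T_{\operatorname{epi}\varphi}(y,\varphi(y))\text{ for some }\alpha\}$. For the group Lasso and $y=\bar y$, this is condition (4.8) of [19].

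We say that $\varphi$ has the *equivalence property* at $(\bar y,\bar v)\in\operatorname{gph}\partial\varphi$ if (PD) is equivalent to (ND) at $\bar y$ for every $\beta>0$ and every KKT point $(\bar X,\bar y,\bar\lambda,-\bar v)$ of every problem (1.1) with penalty $\varphi$. Thus [19, Theorem 4.1] is the equivalence property of the disjoint group Lasso.

### 1.3. Motivation and contributions

Many structured sparsity penalties are not cone reducible, so it is desirable to remove that assumption. We prove two main results.

- Theorem 4.2 gives a necessary and sufficient condition for the equivalence property, valid for every closed proper convex $\varphi$. For finite $\varphi$, it has a form that involves only function values. The resulting class strictly contains the $C^2$-cone reducible functions.
- Theorem 4.7 treats penalties whose conjugate epigraph is defined by finitely many convex inequalities, each of which is piecewise a strongly convex function of a linear map plus a linear term. For these, (PD) is equivalent to (ND) near the solution, and to local injectivity of $F$. The piecewise linear-quadratic special case is essentially known [11, 16]. The theorem also covers latent group, $k$-support and submodular norms.

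Each result contains [19, Theorem 4.1].

### 1.4. Notation

We write $S^n$ for the symmetric $n\times n$ matrices, $e_i$ for the unit vectors, and $\varphi^*$ for the conjugate of $\varphi$. The tangent cone, normal cone and indicator function of a convex set $C$ are $\mathcal T_C$, $\mathcal N_C$ and $\delta_C$. The lineality space of a cone is denoted by "lin". For a Lipschitz map, $\partial$ is Clarke's generalized Jacobian. Following [8], we put $V(y):=\operatorname{span}(\partial\varphi(y)-\partial\varphi(y))$.

### 1.5. Organization

Section 2 collects facts on proximal mappings, and Section 3 restates (PD) and (ND) in terms of one subspace. The main theorems are proved in Section 4 and applied in Section 5. Section 6 concludes.

## 2. The proximal mapping and its generalized Jacobians

We use the following standard facts, with $\pi=\pi_\varphi^\beta$.

**Proposition 2.1.**

(i) *We have $y=\pi(z)$ if and only if $(z-y)/\beta\in\partial\varphi(y)$. The map $\pi$ is nonexpansive, and all elements of $\partial\pi(z)$ are symmetric positive semidefinite* [15, 6].

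(ii) *The map $\partial\pi$ is upper semicontinuous with compact convex values. Moreover, $\pi(z')-\pi(z)=J(z'-z)$ for some $J\in\operatorname{conv}\partial\pi([z,z'])$* [3, Propositions 2.6.2 and 2.6.5].

(iii) *The map $\phi_\beta^+$ is continuously differentiable, with self-adjoint positive definite derivative* [19, Proposition 2.2].

For $(y,v)\in\operatorname{gph}\partial\varphi$, let $K(y,v)$ be the set of $d$ for which there are positive $\tau_k\to0$ and points $(y_k,v_k),(y_k',v_k')\to(y,v)$ in $\operatorname{gph}\partial\varphi$ with
$$
(v_k'-v_k)/\tau_k\to d,\qquad (y_k'-y_k)/\tau_k\to0.\tag{2.1}
$$
This is the strict graphical derivative of $\partial\varphi$ evaluated at $0$. It is a symmetric cone, and need not be convex. The next lemma is known in equivalent forms [6, 8, 16].

**Lemma 2.2.** *Let $(y,v)\in\operatorname{gph}\partial\varphi$ and $z=y+\beta v$.*

(a) *$K(y,v)=\bigcup_{J\in\partial\pi(z)}\ker J$. For each $d\in K(y,v)$ there are points $z_k\to z$ of differentiability of $\pi$ with $\pi'(z_k)d\to0$.*

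(b) *The map $K$ has closed graph, and $V(y)\subseteq K(y,v)$.*

(c) *$U(y)=V(y)^\perp$.*

*Proof.* (a) Given (2.1), apply Proposition 2.1(ii) to $y_k+\beta v_k$ and $y_k'+\beta v_k'$ and divide by $\tau_k$. A cluster point $J\in\partial\pi(z)$ of the resulting matrices satisfies $Jd=0$.

Conversely, let $Jd=0$ with $J\in\partial\pi(z)$. The matrix $J$ is a convex combination of positive semidefinite limits of Jacobians, so one of these limits annihilates $d$. This gives the points $z_k$. For sufficiently small $\tau_k$, the graph points corresponding to $z_k$ and $z_k+\beta\tau_kd$ satisfy (2.1).

(b) Closedness follows from (a) and upper semicontinuity. If $v\in\operatorname{ri}\partial\varphi(y)$ and $d\in V(y)$, use $(y,v)$ and $(y,v+\tau_kd)$ in (2.1). Closedness extends the inclusion to every $v\in\partial\varphi(y)$.

(c) The tangent cone to $\operatorname{epi}\varphi$ is the epigraph of the support function of $\partial\varphi(y)$ [15, Theorems 8.2 and 8.30]. Its lineality space therefore consists of the pairs $(u,\alpha)$ with $\langle v',u\rangle=\alpha$ for all $v'\in\partial\varphi(y)$. □

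## 3. The problem reformulation

The linear maps in (1.1) affect (PD) and (ND) only through the subspace
$$
N:=\{d\in\mathbb R^s:\mathcal P^*d\in\operatorname{range}\mathcal A^*\}.
$$
The following computation is the one used in [19].

**Lemma 3.1.** *Property* (PD) *holds if and only if $N\cap K(\bar y,\bar v)=\{0\}$. If $\partial\varphi(y)\ne\emptyset$, then* (ND) *holds at $y$ if and only if $N\cap V(y)=\{0\}$.*

*Proof.* Let $H$ be the derivative of $\phi_\beta^+$ at $\bar X-\beta\bar X^{-1}$. The elements of $\partial F(\bar\lambda,\bar\eta)$ are the symmetric matrices with quadratic forms
$$
(\mu,d)\mapsto\beta\langle\mathcal A^*\mu+\mathcal P^*d,H(\mathcal A^*\mu+\mathcal P^*d)\rangle+\beta\langle d,Jd\rangle,\qquad J\in\partial\pi(\bar y+\beta\bar v).
$$
Such a form is nonnegative, and vanishes exactly when $\mathcal A^*\mu+\mathcal P^*d=0$ and $Jd=0$. Since $\mathcal A^*$ is injective, Lemma 2.2(a) gives the first claim.

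By Lemma 2.2(c), the orthogonal complement of the left side of (ND) is $\{(\mu,d):\mathcal A^*\mu+\mathcal P^*d=0,\ d\in V(y)\}$. This gives the second claim. □

Every subspace $N$ occurs in a covariance selection problem.

**Lemma 3.2.** *Let $(\bar y,\bar v)\in\operatorname{gph}\partial\varphi$, and let $N_0\subseteq\mathbb R^s$ be a subspace. There is a problem* (1.1) *with $S\succ0$ and $N=N_0$, in which $\mathcal P$ selects off-diagonal entries, that has a KKT point $(\bar X,\bar y,\bar\lambda,-\bar v)$.*

*Proof.* Take $n=s+1$ and $\mathcal PX=(X_{1n},\dots,X_{sn})$. Let the rows of $E$ be a basis of $N_0$, and put
$$
\mathcal AX=(E\mathcal PX,\operatorname{tr}X),\qquad \bar X=\begin{pmatrix}I&\bar y\\ \bar y^\top&1+\|\bar y\|^2\end{pmatrix}\succ0,\qquad b=\mathcal A\bar X.
$$
Then $\mathcal A$ is surjective. Since $\mathcal P^*$ is injective and its values have zero diagonal, $N=N_0$. Finally, set $\bar\lambda=(0,\rho)$ and $S=\bar X^{-1}+\rho I-\mathcal P^*\bar v$, with $\rho$ large. □

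It follows that
$$
\varphi\text{ has the equivalence property at }(\bar y,\bar v)\iff K(\bar y,\bar v)\subseteq V(\bar y).\tag{3.1}
$$
Indeed, the inclusion forces equality by Lemma 2.2(b), and then Lemma 3.1 applies. If instead $d\in K(\bar y,\bar v)\setminus V(\bar y)$, the choice $N_0=\mathbb Rd$ gives a nondegenerate problem that violates (PD).

## 4. Theoretical results

### 4.1. The regularizers for which nondegeneracy is equivalent to definiteness

For $(y,v)\in\operatorname{gph}\partial\varphi$ and $t>0$, put
$$
\Delta_t(y,v;u):=t^{-2}\big[\varphi(y+tu)-\varphi(y)-t\langle v,u\rangle\big]\ge0.
$$
Call $u$ a *direction of bounded curvature* at $(\bar y,\bar v)$ if, for every $\varepsilon>0$, there are $\kappa,\delta>0$ such that
$$
\min_{\|u'-u\|\le\varepsilon}\Delta_t(y,v;u')\le\kappa\tag{4.1}
$$
whenever $0<t<\delta$ and $(y,v)\in\operatorname{gph}\partial\varphi$ is within $\delta$ of $(\bar y,\bar v)$.

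The next lemma is a local, directional counterpart of the classical duality between smoothness and strong convexity [15, Proposition 12.60].

**Lemma 4.1.** *The directions of bounded curvature at $(\bar y,\bar v)$ form the subspace $K(\bar y,\bar v)^\perp$.*

*Proof.* Let $u$ be such a direction, and let $d\in K(\bar y,\bar v)$, with sequences as in (2.1). Fix $\varepsilon>0$, a corresponding $\kappa$, and $\sigma>0$. Put $t_k=\sigma\tau_k$. For large $k$, choose $u_k$ by (4.1) at $(y_k,v_k,t_k)$. The subgradient inequalities at $y_k'$ and $y_k$ give
$$
\kappa t_k^2\ge\varphi(y_k+t_ku_k)-\varphi(y_k)-t_k\langle v_k,u_k\rangle\ge t_k\langle v_k'-v_k,u_k\rangle-\langle v_k'-v_k,y_k'-y_k\rangle.
$$
Dividing by $\sigma\tau_k^2$ and passing to the limit yields $\langle d,u\rangle\le\varepsilon\|d\|+\kappa\sigma$. Let $\sigma\downarrow0$ and then $\varepsilon\downarrow0$. Since $K$ is symmetric, $\langle d,u\rangle=0$.

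Conversely, suppose that $u\in K(\bar y,\bar v)^\perp$ and that the definition fails for some $\varepsilon>0$. Then there are graph points $(y_k,v_k)\to(\bar y,\bar v)$ and $0<t_k<k^{-2}$ such that $\psi_k:=\Delta_{t_k}(y_k,v_k;\cdot)$ exceeds $k\|u\|^2$ on the closed $\varepsilon$-ball about $u$. Let
$$
u_k:=\arg\min_{u'}\Big\{\psi_k(u')+\frac k2\|u'-u\|^2\Big\},\qquad d_k:=u-u_k.\tag{4.2}
$$
Comparison with $u'=0$ shows that the minimum is at most $k\|u\|^2/2$. Hence $\varepsilon<\|d_k\|\le\|u\|$, and we may assume $d_k\to d\ne0$.

The optimality condition in (4.2) reads
$$
v_k+kt_kd_k\in\partial\varphi(y_k+t_ku_k).
$$
Thus (2.1) holds with $\tau_k=kt_k$, so $d\in K(\bar y,\bar v)$. Monotonicity of $\partial\varphi$ gives $\langle d_k,u-d_k\rangle\ge0$. Therefore $\|d\|^2\le\langle d,u\rangle=0$, a contradiction. □

**Theorem 4.2.** *Let $\varphi$ be closed, proper and convex.*

(a) *The equivalence property holds at $(\bar y,\bar v)$ if and only if every $u\in U(\bar y)$ is a direction of bounded curvature at $(\bar y,\bar v)$.*

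(b) *Suppose that $\varphi$ is finite near $\bar y$. The equivalence property holds at $(\bar y,v)$ for all $v\in\partial\varphi(\bar y)$ if and only if*
$$
\limsup_{y\to\bar y,\ t\downarrow0}\ \min_{\|u'-u\|\le\varepsilon}\frac{\varphi(y+tu')+\varphi(y-tu')-2\varphi(y)}{t^2}<\infty\quad\text{for all }u\in U(\bar y),\ \varepsilon>0.\tag{4.3}
$$

*Proof.* By Lemma 2.2(c), the inclusion in (3.1) is equivalent to $U(\bar y)\subseteq K(\bar y,\bar v)^\perp$. Part (a) now follows from Lemma 4.1.

For any $v\in\partial\varphi(y)$, the quotient in (4.3) equals $\Delta_t(y,v;u')+\Delta_t(y,v;-u')$. Both terms are nonnegative, so (4.3) is sufficient by (a).

For necessity, suppose that (4.3) fails for some $u$ and $\varepsilon$. Choose $y_k\to\bar y$ and $0<t_k<k^{-2}$ such that the quotient, now denoted by $\psi_k(u')$, exceeds $k\|u\|^2$ on the closed $\varepsilon$-ball about $u$. Define $u_k$ and $d_k$ by (4.2). As before, we may assume $d_k\to d\ne0$. For large $k$, optimality gives
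$$
v_k^+-v_k^-=kt_kd_k\quad\text{for some }v_k^\pm\in\partial\varphi(y_k\pm t_ku_k).
$$
Subgradients are bounded near $\bar y$, and $kt_k\to0$. So along a subsequence, $v_k^+$ and $v_k^-$ tend to the same $v\in\partial\varphi(\bar y)$. Then $d\in K(\bar y,v)$, with $\tau_k=kt_k$. Monotonicity gives $\langle d,u\rangle\ge\|d\|^2>0$, so $d\notin V(\bar y)$. By (3.1), the equivalence property fails at $(\bar y,v)$. □

For finite $\varphi$, the space $U(\bar y)$ consists of the directions in which the second difference at $\bar y$ is $o(t)$. Condition (4.3) asks that this improve to $O(t^2)$, uniformly near $\bar y$, after a small change of direction.

We next recover the reducible case. Neither a cone nor a $C^2$ map is needed.

**Corollary 4.3.** *Suppose that $\operatorname{epi}\varphi$ coincides with $G^{-1}(\Omega)$ near $\bar x=(\bar y,\varphi(\bar y))$. Assume that $G$ has a Lipschitz derivative, $G'(\bar x)$ is surjective, $\Omega$ is closed and convex, and $\mathcal T_\Omega(G(\bar x))$ is pointed. Then the equivalence property holds at $(\bar y,\bar v)$ for every $\bar v\in\partial\varphi(\bar y)$.*

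*Proof.* Let $(u,\alpha)\in\operatorname{lin}\mathcal T_{\operatorname{epi}\varphi}(\bar x)$. Pointedness gives $(u,\alpha)\in\ker G'(\bar x)$. As $(y,v)\to(\bar y,\bar v)$ in the graph, the subgradient inequalities show that $x=(y,\varphi(y))\to\bar x$. Hence the projection $\xi$ of $(u,\alpha)$ onto $\ker G'(x)$ tends to $(u,\alpha)$.

We have $G(x+t\xi)=G(x)+O(t^2)$, uniformly in $x$. By the Lyusternik–Graves theorem, there are points $x_t=x+t\xi+O(t^2)$, again uniformly, with $G(x_t)=G(x)$. They lie in $\operatorname{epi}\varphi$ for small $t$ of either sign, so $\langle(v,-1),\xi\rangle=0$. For $t>0$, write the first component of $x_t$ as $y+tu'$. Then $u'\to u$ as $(x,t)\to(\bar x,0)$, and
$$
t^2\Delta_t(y,v;u')\le-\langle(v,-1),x_t-x\rangle=O(t^2).
$$
Apply Theorem 4.2(a). □

Even this weaker reducibility is not necessary. Take $\varphi(y)=(y_1^4+y_2^2)^{1/2}$, so that $U(0)=\mathbb Re_1$. With $a=(y_1^2,y_2)$ and $c=(2y_1,0)$, we have $\|c\|^2\le4\|a\|$ and
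$$
\varphi(y+te_1)+\varphi(y-te_1)\le2(\|a\|^2+t^2\|c\|^2)^{1/2}+2t^2\le2\varphi(y)+6t^2.
$$
Thus (4.3) holds at $0$. A reduction as in Corollary 4.3 would give a curve through $0$, in a level set of $G$, along which the normal cones $G'(x)^*\mathcal N_\Omega(G(0))$ of $\operatorname{epi}\varphi$ are two-dimensional. This is impossible, since $\varphi$ is differentiable away from $0$.

### 4.2. Nondegeneracy in a neighborhood and the positive definiteness of $\partial F(\bar\lambda,\bar\eta)$

We now give a first-order characterization of (PD) that remains valid for many penalties without the equivalence property.

**Definition 4.4.** A closed proper convex function $h$ is *piecewise round* if $\operatorname{dom}h$ is a union of finitely many polyhedra $Q$, called pieces, on each of which
$$
h(x)=f_Q(B_Qx)+\langle c_Q,x\rangle.
$$
Here $B_Q$ is linear, and $f_Q$ is a finite convex function that is strongly convex on bounded sets.

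The expression on a single piece is familiar from error bound theory [9], but we do not require $f_Q$ to be differentiable. Convex piecewise linear-quadratic functions are piecewise round, and so is $\|Bx\|_q^q$ for $1<q\le2$.

The domain of a piecewise round function is polyhedral [15, Lemma 2.50]. By subdividing segments, one sees that the function is Lipschitz on bounded subsets of its domain.

**Assumption 1.** *There are piecewise round functions $h_1,\dots,h_r$ on $\mathbb R^{s+1}$ and a point $x^\circ$ such that*
$$
\operatorname{epi}\varphi^*=\{x:h_j(x)\le0,\ j=1,\dots,r\},\qquad h_j(x^\circ)<0\ \text{ for all }j.
$$

This assumption does not imply the quadratic growth required in [11]. For example, it holds for $\varphi^*(v)=v_2^2+\delta_{\{v_1^2\le v_2\}}(v)$, which grows like $v_1^4$ along the parabola from its unique minimizer.

Given a direction $\xi\ne0$, call a piece $Q$ *flat* if $B_Q\xi=0$ and $\langle c_Q,\xi\rangle=0$.

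**Lemma 4.5.** *Suppose that a piecewise round function $h$ is finite and constant on $x+[-a,a]\xi$, where $a>0$. Then there is $\varepsilon>0$ such that $h(x'+t\xi)=h(x')$ whenever $x'\in\operatorname{dom}h$, $\|x'-x\|\le\varepsilon$ and $|t|\le\varepsilon$.*

*Proof.* Every linear inequality defining $\operatorname{dom}h$ that is active at $x$ has normal orthogonal to $\xi$. After decreasing $a$, we therefore have $x'+[-a,a]\xi\subseteq\operatorname{dom}h$ for all $x'\in\operatorname{dom}h$ near $x$.

By strict convexity of $f_Q$, a piece containing two points of $x+[-a,a]\xi$ is flat. So we can choose $-a<t_-<0<t_+<a$ such that neighborhoods of $x+t_\pm\xi$ meet only flat pieces. For $x'\in\operatorname{dom}h$ near $x$, the convex function $t\mapsto h(x'+t\xi)$ is then constant near $t_-$ and near $t_+$. Both points are minimizers, so the function is constant on $[t_-,t_+]$. □

The main step is to show that every null direction of a generalized Jacobian is parallel to a segment in nearby subdifferentials.

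**Proposition 4.6.** *Under Assumption* 1, *$d\in K(\bar y,\bar v)$ if and only if there are $(\tilde y_k,\tilde v_k)\to(\bar y,\bar v)$ in $\operatorname{gph}\partial\varphi$ with $d\in V(\tilde y_k)$ for all $k$.*

*Proof.* Sufficiency is Lemma 2.2(b). For necessity, let $0\ne d\in K(\bar y,\bar v)$, and put
$$
C=\operatorname{epi}\varphi^*,\quad D=\bigcap_j\operatorname{dom}h_j,\quad \bar x=(\bar v,\varphi^*(\bar v)),\quad \bar\nu=(\bar y,-1),\quad \xi=(d,\langle\bar y,d\rangle).
$$
We will show that the constraints which vary along $\xi$ carry uniformly small multipliers. We then make these constraints inactive and discard their multipliers.

*Step 1: splitting the constraints.* Let $\pi=\pi_\varphi^1$, and take $z_k\to\bar y+\bar v$ from Lemma 2.2(a). Define
$$
y_k(t)=\pi(z_k+td),\qquad v_k(t)=z_k+td-y_k(t),\qquad x_k(t)=(v_k(t),\varphi^*(v_k(t))).
$$
We omit the argument when $t=0$. Then $\nu_k:=(y_k,-1)\in\mathcal N_C(x_k)$ and $(x_k,\nu_k)\to(\bar x,\bar\nu)$.

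Put $d_k=d-\pi'(z_k)d$ and $\gamma_k=\langle\pi'(z_k)d,d_k\rangle$, so that $d_k\to d$ and $\gamma_k\to0$. For fixed $k$ and $t\to0$, the subgradient inequalities for $\varphi^*$ give
$$
0\le\langle\nu_k,x_k-x_k(t)\rangle\le\langle y_k(t)-y_k,v_k(t)-v_k\rangle=(\gamma_k+o(1))t^2.\tag{4.4}
$$
In particular, $x_k(t)=x_k+t\xi_k+o(t)$, where $\xi_k:=(d_k,\langle y_k,d_k\rangle)\to\xi$.

For each $j$ and each sign $\sigma=\pm1$, some piece $Q_j^\sigma$ of $h_j$ contains $x_k(t)$ for a sequence $t\to0$ of sign $\sigma$. This piece contains $x_k$, and $\sigma\xi_k\in\mathcal T_{Q_j^\sigma}(x_k)$. A polyhedron has finitely many tangent cones, so after passing to a subsequence, these pieces and cones do not depend on $k$. Letting $k\to\infty$ shows that each cone contains $\sigma\xi$. Hence, for each $k$, we have $x_k+\sigma t\xi\in Q_j^\sigma$ for small $t>0$.

Let $I_0$ be the set of $j$ for which both pieces $Q_j^{\pm1}$ are flat, and let $I_1$ be its complement. Apply Lemma 4.5 to $\delta_D$ and to each $h_j$ with $j\in I_0$. We obtain $\varepsilon_k>0$ such that
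$$
x+t\xi\in D\quad\text{and}\quad h_j(x+t\xi)=h_j(x)\quad(j\in I_0)\tag{4.5}
$$
whenever $x\in D$, $\|x-x_k\|\le\varepsilon_k$ and $|t|\le\varepsilon_k$.

*Step 2: all multipliers on $I_1$ are small.* Let $\Lambda_k$ be the set of $\mu\ge0$ such that $\mu_jh_j(x_k)=0$ for all $j$ and $x_k$ minimizes
$$
\ell(x):=\sum_i\mu_ih_i(x)-\langle\nu_k,x\rangle
$$
over $D$. The point $x_k$ maximizes $\langle\nu_k,\cdot\rangle$ on $C$, and Slater's condition holds. So $\Lambda_k\ne\emptyset$ by the Kuhn–Tucker theorem [14, Section 28]. We claim that
$$
\omega_k:=\sup_{\mu\in\Lambda_k}\sum_{j\in I_1}\mu_j\to0.\tag{4.6}
$$
Fix $j\in I_1$ and a nonflat piece $Q=Q_j^\sigma$. Let $\mu\in\Lambda_k$, and let $t\to0$ with $x_k(t)\in Q$.

Suppose first that $B_Q\xi\ne0$. Let $\hat x$ be the midpoint of $x_k$ and $x_k(t)$. For a constant $c>0$ independent of $k$ and $\mu$,
$$
\begin{aligned}
c\mu_j\|B_Q(x_k(t)-x_k)\|^2&\le\mu_j\big[h_j(x_k)+h_j(x_k(t))-2h_j(\hat x)\big]\\
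&\le\ell(x_k)+\ell(x_k(t))-2\ell(\hat x)\\
&\le\ell(x_k(t))-\ell(x_k)\\
&\le(\gamma_k+o(1))t^2.
\end{aligned}
$$
The four inequalities use, in order, strong convexity of $f_Q$, convexity of the other $h_i$, minimality of $x_k$, and (4.4) together with $x_k(t)\in C$. Thus $c\mu_j\|B_Q\xi_k\|^2\le\gamma_k$, and $\mu_j\to0$ uniformly over $\Lambda_k$.

Suppose next that $B_Q\xi=0$, so that $\langle c_Q,\xi\rangle\ne0$. If $\mu_j>0$, then $h_j(x_k)=0$, and $\ell(x_k(t))\ge\ell(x_k)$ gives
$$
0\ge\mu_jh_j(x_k(t))\ge\sum_i\mu_ih_i(x_k(t))\ge-(\gamma_k+o(1))t^2.
$$
Hence $h_j(x_k(t))-h_j(x_k)=o(t)$. It follows that $|\langle c_Q,\xi_k\rangle|\le L_Q\|B_Q\xi_k\|$, where $L_Q$ is a Lipschitz constant of $f_Q$ near $B_Q\bar x$. This is impossible for large $k$. So for large $k$, $\mu_j=0$ throughout $\Lambda_k$. This proves (4.6).

*Step 3: making the constraints in $I_1$ inactive.* Fix a large $k$, and put $\theta_0=\frac12\min_j(-h_j(x^\circ))$. For $0<\theta<\theta_0$, let
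$$
C^\theta=\{x\in C:h_j(x)\le-\theta\text{ for }j\in I_1\}.
$$
Let $x^\theta$ be the projection of $x_k+\nu_k$ onto $C^\theta$, and set $\nu^\theta=x_k+\nu_k-x^\theta$. The projection of $x_k+\nu_k$ onto $C$ is $x_k$, and $C^\theta$ contains $x_k+\frac{\theta}{2\theta_0}(x^\circ-x_k)$. Therefore $(x^\theta,\nu^\theta)\to(x_k,\nu_k)$ as $\theta\downarrow0$.

The Kuhn–Tucker theorem provides $\mu^\theta\ge0$ such that $x^\theta$ minimizes $\sum_j\mu_j^\theta h_j-\langle\nu^\theta,\cdot\rangle$ over $D$, with
$$
\mu_j^\theta h_j(x^\theta)=0\quad(j\in I_0),\qquad \mu_j^\theta(h_j(x^\theta)+\theta)=0\quad(j\in I_1).
$$
Comparison with $x^\circ$ gives $\theta_0\sum_j\mu_j^\theta\le\langle\nu^\theta,x^\theta-x^\circ\rangle$. So $\mu^\theta$ is bounded as $\theta\downarrow0$. Since the $h_j$ are continuous on $D$, all its cluster points lie in $\Lambda_k$. We can thus fix $\theta$ such that $\tilde x_k:=x^\theta$ satisfies
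$$
\|\tilde x_k-x_k\|=\|\nu^\theta-\nu_k\|\le\min\{\varepsilon_k,1/k\},\qquad \sum_{j\in I_1}\mu_j^\theta\le\omega_k+1/k.
$$

*Step 4: discarding the small multipliers.* Let $L$ be a common Lipschitz constant of the $h_j$ on $D$ near $\bar x$. Put $\rho_k=L(\omega_k+1/k)$. Let $g=\sum_{j\in I_0}\mu_j^\theta h_j$ on $D$, and $g=+\infty$ elsewhere. By Step 3, $\tilde x_k$ is a local minimizer of the convex function
$$
g-\langle\nu^\theta,\cdot\rangle+\rho_k\|\cdot-\tilde x_k\|.
$$
Hence there is $\tilde\nu_k\in\partial g(\tilde x_k)$ with $\|\tilde\nu_k-\nu^\theta\|\le\rho_k$. Since $g(\tilde x_k)=0$ and $g\le0$ on $C$, we have $\tilde\nu_k\in\mathcal N_C(\tilde x_k)$. By (4.6), $(\tilde x_k,\tilde\nu_k)\to(\bar x,\bar\nu)$.

The constraints in $I_1$ are inactive at $\tilde x_k$. Together with (4.5), this gives $\tilde x_k+t\xi\in C$ for all small $|t|$. Consequently $\langle\tilde\nu_k,\xi\rangle=0$, and $\tilde\nu_k$ is normal to $C$ at each of these points.

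For large $k$, the vector $\tilde\nu_k$ is a positive multiple of some $(\tilde y_k,-1)$, and $\tilde y_k\to\bar y$. Let $\tilde v_k$ be the first component of $\tilde x_k$. Normality to $\operatorname{epi}\varphi^*$ means that $\tilde v_k+td\in\partial\varphi(\tilde y_k)$ for all small $|t|$. Therefore $d\in V(\tilde y_k)$. □

**Theorem 4.7.** *Let Assumption* 1 *hold. At any KKT point of* (1.1), *and for any $\beta>0$, the following are equivalent.*

(i) *Every element of $\partial F(\bar\lambda,\bar\eta)$ is positive definite.*

(ii) *Condition* (ND) *holds at $y$ for every $(y,v)\in\operatorname{gph}\partial\varphi$ near $(\bar y,\bar v)$.*

(iii) *The map $F$ is injective on a neighborhood of $(\bar\lambda,\bar\eta)$.*

*Proof.* Proposition 4.6 and Lemma 3.1 show that (ii) implies (i). By Clarke's inverse function theorem [3, Theorem 7.1.1], a Lipschitz map whose generalized Jacobians at a point are all nonsingular has a local Lipschitz inverse. So (i) implies (iii).

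Suppose that (ii) fails. Then there are graph points $(y,v)$ arbitrarily near $(\bar y,\bar v)$ with some $0\ne d\in N\cap V(y)$. Moving $v$ slightly, we may assume $v\in\operatorname{ri}\partial\varphi(y)$. Choose $\mu$ with $\mathcal A^*\mu+\mathcal P^*d=0$, and put $\eta=(\bar y-y)/\beta-v$, which is near $\bar\eta$. Along the line $(\bar\lambda+t\mu,\eta+td)$, the matrix $W$ is constant. Also
$$
\pi_\varphi^\beta(\bar y-\beta(\eta+td))=\pi_\varphi^\beta(y+\beta(v-td))=y
$$
for small $|t|$. So $F$ is constant on segments arbitrarily near $(\bar\lambda,\bar\eta)$, and (iii) fails. □

If $V(y)\subseteq V(\bar y)$ for all $y$ near $\bar y$, then (ii) reduces to (ND) at $\bar y$. This is the case for the penalties in [19].

## 5. Applications to group regularization

Throughout this section, $1/p+1/q=1$.

### 5.1. Disjoint groups with an arbitrary exponent

**Proposition 5.1.** *Let $\varphi(y)=\sum_\ell w_\ell\|y_\ell\|_p$, where the blocks $y_\ell$ partition $y$ and $w_\ell>0$.*

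(a) *If $p=1$ or $2\le p\le\infty$, the equivalence property holds everywhere.*

(b) *If $1<p<2$, then $K(\bar y,\bar v)=\{d:d_i=0\text{ whenever }\bar y_i\ne0\}$. Thus* (PD) *is equivalent to the nondegeneracy condition of the $\ell_1$-norm at $\bar y$. The equivalence property fails exactly when a nonzero block of $\bar y$ has a zero entry.*

*Proof.* (a) This case is reducible, and it also follows from (4.3) with $u'=u$. For $p=1,\infty$, the function is polyhedral, hence affine along $U(\bar y)$ near $\bar y$. For $2\le p<\infty$, each $u\in U(\bar y)$ vanishes on the zero blocks, and the remaining terms are $C^2$ near $\bar y$.

(b) If $\bar y_i\ne0$, then $\partial^2\varphi/\partial y_i^2$ exists and is bounded near $\bar y$. Lemma 4.1 gives $e_i\perp K(\bar y,\bar v)$, which proves one inclusion.

Conversely, let $d$ vanish on the support of $\bar y$. By Lemma 2.2(b), we may assume $\bar v\in\operatorname{ri}\partial\varphi(\bar y)$. Let $\tau\downarrow0$. On a zero block, take $y'_\ell=0$ and $v'_\ell=\bar v_\ell+\tau d_\ell$. On a nonzero block, take
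$$
y_i'=\bar y_i+\operatorname{sgn}(d_i)\,\|\bar y_\ell\|_p\,(\tau|d_i|/w_\ell)^{1/(p-1)},\qquad v_i'=w_\ell\operatorname{sgn}(y_i')\frac{|y_i'|^{p-1}}{\|y_\ell'\|_p^{p-1}}.
$$
Then $v'\in\partial\varphi(y')$. Since $1/(p-1)>1$, we have $y'-\bar y=o(\tau)$ and $v'=\bar v+\tau d+o(\tau)$. So $d\in K(\bar y,\bar v)$.

The remaining claims follow from Lemma 3.1 and (3.1), because $V(\bar y)$ consists of the vectors supported on the zero blocks. □

In case (b), the dual ball is defined by the strictly convex functions $\|v_\ell\|_q^q$, and $V(y)\subseteq V(\bar y)$ near $\bar y$. Hence Theorem 4.7 becomes false if "strongly convex" is weakened to "strictly convex" in Definition 4.4.

### 5.2. Latent group and submodular norms

Let $\mathcal G$ be a family of nonempty groups covering $\{1,\dots,s\}$, let $w_g>0$, and let $2\le p<\infty$. The latent group norm [13] is
$$
\varphi(y)=\min\Big\{\sum_{g\in\mathcal G}w_g\|x^g\|_p:\ \sum_gx^g=y,\ \operatorname{supp}x^g\subseteq g\Big\}.\tag{5.1}
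$$
It is the support function of $\mathcal B=\{v:\|v_g\|_q\le w_g,\ g\in\mathcal G\}$. The $k$-support norm [1] and the submodular norms of [12] are special cases.

Assumption 1 holds with the functions $(v,\alpha)\mapsto\|v_g\|_q^q-w_g^q$ and $(v,\alpha)\mapsto-\alpha$, and with $x^\circ=(0,1)$. So Theorem 4.7 applies for every pattern of overlaps. The following elementary lemma, which is close to results in [13], makes condition (ii) explicit. Call $g$ *tight* at $v$ if $\|v_g\|_q=w_g$.

**Lemma 5.2.** *Exactly one $v^y\in\partial\varphi(y)$ is supported in $\operatorname{supp}y$. If $\Gamma(y)$ is the union of the groups that are tight at $v^y$, then $\operatorname{supp}y\subseteq\Gamma(y)$ and $V(y)=\operatorname{span}\{e_i:i\notin\Gamma(y)\}$.*

*Proof.* The subgradients are the maximizers of $\langle y,\cdot\rangle$ on $\mathcal B$. At any maximizer, each $i\in\operatorname{supp}y$ lies in a tight group, since otherwise changing $v_i$ would increase the objective. Apply this to the midpoint of two maximizers. Strict convexity of the $\ell_q$-ball shows that they agree on $\operatorname{supp}y$. Setting all other entries to zero gives $v^y$.

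Tightness forces every maximizer to vanish on $\Gamma(y)\setminus\operatorname{supp}y$. For $i\notin\Gamma(y)$, the vector $v^y+te_i$ is a maximizer for small $|t|$. □

**Proposition 5.3.** *Let $\varphi$ be given by* (5.1).

(a) *Suppose that $\mathcal G$ consists of all nonempty sets and $w_g=f(g)^{1/q}$, where $f$ is nondecreasing and submodular with $f(\emptyset)=0$. Then the equivalence property holds everywhere.*

(b) *Suppose that all weights equal* 1 *and no group contains another. Then the equivalence property holds everywhere if and only if the groups are disjoint.*

*Proof.* (a) Put $I=\operatorname{supp}y$ and $\zeta(g)=\sum_{i\in g}|v_i^y|^q$. If $g$ and $g'$ are tight, then
$$
\zeta(g\cup g')\ge f(g)+f(g')-f(g\cap g')\ge f(g\cup g'),
$$
so their union is tight. Thus $f(\Gamma(y))=\zeta(\Gamma(y))=\zeta(I)\le f(I)\le f(\Gamma(y))$. It follows that
$$
\Gamma(y)=\{i:f(I\cup\{i\})=f(I)\}.
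$$
By submodularity, this set grows with $I$. The support of every $y$ near $\bar y$ contains that of $\bar y$, so $V(y)\subseteq V(\bar y)$. Apply Theorem 4.7.

(b) The disjoint case is Proposition 5.1(a). Otherwise, choose distinct groups $g,g'$ with $i\in g\cap g'$ and $j\in g'\setminus g$. At $\bar y=e_i$ we have $v^{\bar y}=e_i$, so $g'$ is tight and $e_j\notin V(\bar y)$.

Take nonnegative vectors $v_k\to e_i$ with support $g$ and $\|v_k\|_q=1$. Let $y_k=v_k^{\,q-1}$, taken entrywise. Then $y_k\to e_i$ and $v_k=v^{y_k}$, and only $g$ is tight at $v_k$. Hence $e_j\in V(y_k)$, and Lemma 2.2(b) gives $e_j\in K(e_i,e_i)$. By (3.1), the equivalence property fails. □

By Corollary 4.3, the overlapping norms in (b) are not $C^2$-cone reducible. For these norms, no efficiently checkable rank condition can replace (ND) unless $\mathrm P=\mathrm{NP}$.

**Proposition 5.4.** *Given rational data and a rational KKT point of* (1.1) *with penalty* (5.1), *deciding* (PD) *is coNP-hard. This remains true when $p=2$, all groups have size two and weight one, and* (ND) *holds at $\bar y$.*

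*Proof.* Let $a_1,\dots,a_r$ be positive integers. It is NP-complete to decide whether they can be split into two parts of equal sum [7].

Use coordinates $(i,0),(i,1),(i,2)$ for $1\le i\le r$, with groups $\{(i,0),(i,1)\}$ and $\{(i,0),(i,2)\}$. Let each block of $\bar y=\bar v$ be $(1,0,0)$. All groups are tight, so $V(\bar y)=\{0\}$ and (ND) holds at $\bar y$.

For $y$ near $\bar y$, at least one group in each block is tight at $v^y$. Applying the construction in Proposition 5.3(b) blockwise, we see that every choice of exactly one tight group per block occurs arbitrarily near $(\bar y,\bar v)$. Proposition 4.6 and Lemma 5.2 therefore give
$$
K(\bar y,\bar v)=\{d:d_{i0}=0\text{ and }d_{i1}d_{i2}=0\text{ for all }i\}.
$$
The construction in Lemma 3.2 produces rational data, in polynomial time, with
$$
N=\Big\{d:\ \text{for some }t,\ d_{i0}=0\text{ and }d_{i1}+d_{i2}=ta_i\text{ for all }i,\ \ \sum_id_{i1}=\sum_id_{i2}\Big\}.
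$$
A nonzero element of $N\cap K(\bar y,\bar v)$ has $t\ne0$. Such an element exists exactly when the integers can be split into two parts of equal sum. The claim follows from Lemma 3.1. □

## 6. Concluding remarks

The equivalence of Yang, Sun and Toh holds precisely when the regularizer has bounded curvature, in the sense of (4.1), along $U(\bar y)$. Under Assumption 1, definiteness has a first-order description whether or not that equivalence holds: it means nondegeneracy at all nearby points of the subdifferential graph. For this class, local injectivity of $F$ already forces all generalized Jacobians to be nonsingular, so the converse of Clarke's inverse function theorem holds for $F$.

Proposition 5.1 shows that the neighborhood description does not extend to all convex regularizers. Assumption 1 is sufficient for it, and we have not determined the largest class for which it holds.
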